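# Inertial Resolvent-Free Method for Fixed Point Constrained Split Common Null Point Problems with Maximal Monotone Operators on Solid Domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the consistent split common null point problem in real Hilbert spaces, constrained by the fixed points of finitely many demimetric mappings with the usual demiclosedness property. Abass treated this problem without resolvents for inverse strongly monotone operators. We treat it for all set-valued maximal monotone operators whose domains are solid, that is, have nonempty interior. Our inertial self-adaptive method asks only for one value of an operator at a point of its domain, or for a separating hyperplane at a point outside. It converges strongly with no continuity or boundedness assumption on the monotone operators. For a standard choice of parameters, it reaches residual $\varepsilon$ after $O(c^2D^2(M+\varepsilon)^2\varepsilon^{-4})$ queries per operator. Here $D$ is a distance scale, $c$ is a condition number of the domain and $M$ is a bound on one interior ball; the method uses none of them. For $c\ge5$ and $\varepsilon\le D/8$, this dimension-free count is optimal, even among randomized methods. We also show that deterministic methods of this type need the interior condition.

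**Keywords** Split common null point problem, maximal monotone operator, demimetric mapping, resolvent-free method, oracle complexity

**MSC(2010)** 47H05, 47H09, 47J25, 90C60.

## 1. Introduction

All spaces in this paper are real Hilbert spaces. We write $I$ for the identity, $Fix(U)$ for the fixed point set of a mapping $U$, and $J_A=(I+A)^{-1}$ for the resolvent of a maximal monotone operator $A$.

Consider maximal monotone operators $\Psi_i$ on $\mathcal H_1$ and $\Delta_j$ on $\mathcal H_2$, mappings $U_i:\mathcal H_1\to\mathcal H_1$, and bounded linear operators $B_j:\mathcal H_1\to\mathcal H_2$. The fixed point constrained split common null point problem asks for a point of

$$\Gamma:=\{x\in\mathcal H_1:\ 0\in\Psi_ix,\ U_ix=x\ (1\le i\le r),\quad 0\in\Delta_j(B_jx)\ (1\le j\le m)\}.\tag{1.1}$$

The problem without the $U_i$ is due to Byrne *et al.* [7]. For $r=m=1$, their basic iteration reads

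$$x_{t+1}=J_{\lambda\Psi_1}\big(x_t-\gamma B_1^*(I-J_{\lambda\Delta_1})B_1x_t\big),$$

and they also gave strongly convergent variants. Later work added fixed point constraints [10] and self-adaptive step sizes [18]. These methods accept set-valued operators, but each step solves auxiliary inclusions in order to evaluate the resolvents.

In 2025, Abass [1, Theorems 3.1 and 3.2] studied strongly convergent inertial viscosity methods for (1.1) in which the resolvents give way to the forward steps

$$y_t=w_t-\gamma_t\sum_{i=1}^r\Psi_iw_t,\qquad u_t=z_t-\tau_t\sum_{j=1}^mB_j^*\Delta_j(B_jz_t).$$

There every $\Psi_i$ and $\Delta_j$ is inverse strongly monotone, hence single-valued and Lipschitz, and is defined on the whole space. The step sizes depend on the moduli of inverse strong monotonicity, and no rate is given.

For a *single* set-valued operator, resolvent-free methods have a long history. The schemes of Bruck [4, 5] and Williamson [22] are local, or restrict the growth of the values met by the iteration. The bundle methods of [6, 13] work with everywhere defined operators in finite dimensions. Gap estimates for one variational inequality on a bounded set can be found in [14, 20]. One cannot reduce (1.1) to this case by adding the operators, since a sum may have zeros that are not common zeros (Example 4.1).

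This raises two questions: for which maximal monotone operators can (1.1) be solved without resolvents, and at what cost? We answer them for the forward oracle of Definition 2.2. We assume that $\Gamma\ne\emptyset$ and keep the hypotheses of [1] on the $U_i$.

1. If each monotone operator has a domain with nonempty interior, our method converges strongly (Theorem 3.1). No interior point has to be known, and no solution has to lie in these interiors.
2. Under the same assumption and for a standard choice of parameters, we bound the total number of queries needed to reach a given residual (Theorem 3.2).
3. In the range stated in the abstract, no dimension-free bound is better by more than an absolute constant, even for randomized methods (Theorem 3.3).
4. In dimension at least two, take any maximal monotone operator with a forward oracle and a nonempty bounded zero set. One deterministic method can find zeros of all its translates if and only if its domain has nonempty interior (Theorem 3.4).

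To the best of our knowledge, these results are new. The main device is a finite test that uses no constant of the operator. It either certifies that a point is close to its resolvent or returns a direction of definite progress. Unlike the methods of [1], ours therefore has inner loops, and all their queries are counted.

Several ingredients are borrowed. The outer step is Moudafi's viscosity step [12] with an inertial rule as in [1], and the step size follows López *et al.* [11]. Switching between normalized operator steps and feasibility steps goes back to Polyak [17], and certificates built from such steps appear in [14]. Our termination proof adapts the perceptron argument [16]. Lemma 3.1(ii) is a discrete counterpart of the known comparison between resolvent and semigroup (see [3]). The lower bound builds on the classical max-type instances [15] and on the random sign argument of Garg *et al.* [9].

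## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For a nonempty closed convex set $\Omega$, we write $N_\Omega$ for the normal cone operator and $P_\Omega$ for the metric projection. Recall that

$$\langle x-P_\Omega x,\,y-P_\Omega x\rangle\le0\qquad(y\in\Omega).\tag{2.1}$$

**Definition 2.1.** [21] Let $\varphi<1$. A mapping $U:\mathcal H\to\mathcal H$ with $Fix(U)\ne\emptyset$ is *$\varphi$-demimetric* if

$$\langle x-z,x-Ux\rangle\ge\frac{1-\varphi}{2}\|x-Ux\|^2\qquad(x\in\mathcal H,\ z\in Fix(U)).\tag{2.2}$$

We call $I-U$ *demiclosed at $0$* if $x_t\rightharpoonup x$ and $x_t-Ux_t\to0$ imply $Ux=x$.

The set $Fix(U)$ consists exactly of the points $z$ satisfying the inequality in (2.2) for all $x$. It is therefore closed and convex.

**Lemma 2.1.** [2] *If $A$ is maximal monotone, then $J_A$ is everywhere defined and nonexpansive, $Fix(J_A)=A^{-1}(0)$ is closed and convex, and $I-J_A$ is demiclosed at $0$.*

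**Lemma 2.2.** [19] *Let $A$ be maximal monotone with $\operatorname{int}\operatorname{dom}A\neq\emptyset$. Then $\operatorname{int}\operatorname{dom}A$ is convex, its closure contains $\operatorname{dom}A$, and each of its points has a neighbourhood on which $A$ is bounded.*

**Lemma 2.3.** [23] *Suppose that $b_t\ge0$ and $b_{t+1}\le(1-\gamma_t)b_t+\gamma_te_t$, where $\gamma_t\in(0,1)$, $\sum_t\gamma_t=\infty$ and $\limsup_te_t\le0$. Then $b_t\to0$.*

**Definition 2.2.** A *forward oracle* for $A$ answers a query $y\in\mathcal H$ by saying whether $y\in\operatorname{dom}A$ and returning

- a *value*, that is, some $a\in Ay$, if $y\in\operatorname{dom}A$;
- a *normal*, that is, a unit vector $a$ with $\langle a,y-z\rangle\ge0$ for all $z\in\operatorname{dom}A$, otherwise.

The user has no control over which admissible vector is returned.

For a single-valued, everywhere defined operator, a query is an ordinary evaluation.

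**Definition 2.3.** A triple $(z_0,\alpha,M)$ with $\alpha>0$ and $M\ge0$ is a *reference ball* for $A$ if $Az$ contains an element of norm at most $M$ whenever $\|z-z_0\|\le\alpha$.

By Lemma 2.2 and the separation theorem, a maximal monotone operator whose domain has nonempty interior has both a forward oracle and a reference ball. Reference balls occur only in the analysis.

## 3. Main result

We work under the following hypotheses.

**Assumption 1.**

(L1) Each $B_j$ is bounded and linear, and $\phi:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $\kappa\in[0,1)$.

(L2) Each $U_i$ is $\varphi_i$-demimetric, and $I-U_i$ is demiclosed at $0$.

(L3) Each $\Psi_i$ and $\Delta_j$ is maximal monotone, has a domain with nonempty interior, and is given by a forward oracle.

(L4) $\Gamma\ne\emptyset$.

**Assumption 2.**

(M1) $\beta_t\in(0,1)$, $\beta_t\to0$ and $\sum_t\beta_t=\infty$.

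(M2) $\mu_t\ge0$ and $\mu_t/\beta_t\to0$.

(M3) $\rho_t>0$ and $\rho_t\to0$.

Let $(A_j,L_j)$, $1\le j\le r+m$, list the pairs $(\Psi_1,I),\dots,(\Psi_r,I),(\Delta_1,B_1),\dots,(\Delta_m,B_m)$. We measure accuracy by the residual

$$\mathcal R(x):=\max\Big\{\max_j\|L_jx-J_{A_j}L_jx\|,\ \max_i\|x-U_ix\|\Big\},$$

which vanishes exactly on $\Gamma$. The algorithm never computes it. We also put

$$\ell:=\max\Big\{1,\ \max_j\|B_j\|,\ \max_i\frac2{1-\varphi_i}\Big\}.$$

Since $\Gamma$ is closed and convex, there is a unique point $p$ with $p=P_\Gamma\phi(p)$.

**Procedure $\operatorname{Test}(A,v,\rho)$.** For $n=1,4,16,\dots$, carry out the following *run*, until a stop occurs. Put $h=\rho/\sqrt n$, $y_1=v$ and $\tau_0=0$. For $k=1,\dots,n$:

(a) Query the oracle at $y_k$ and call the answer $a_k$. For a value, put $\chi_k=1$ and $\lambda_k=h/\max\{h,\|a_k\|\}$. For a normal, put $\chi_k=0$ and $\lambda_k=h$.

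(b) Put $y_{k+1}=y_k-\lambda_ka_k$ and $\tau_k=\tau_{k-1}+\chi_k\lambda_k$.

(c) If $\|v-y_{k+1}\|\ge2\rho$, stop and **return** $d=v-y_{k+1}$. Otherwise, if $\tau_k\ge1$, stop and **accept**.

**Algorithm 3.1.** Multi-step inertial resolvent-free method.

**Initialization:** Choose $s\ge1$ and $q_1,q_0,\dots,q_{1-s}\in\mathcal H_1$. Set $t=1$.

**Step 1:** Form

$$w_t=q_t+\sum_{i=0}^{s-1}\xi_{i,t}(q_{t-i}-q_{t-i-1})$$

with any real numbers $\xi_{i,t}$ such that $\|w_t-q_t\|\le\mu_t$. Put $x=w_t$.

**Step 2:** If $\|x-U_ix\|>\rho_t$ for some $i$, choose such an $i$, make the correction

$$x\leftarrow x-\frac{1-\varphi_i}2(x-U_ix),$$

and begin Step 2 again.

**Step 3:** Apply $\operatorname{Test}(A_j,L_jx,\rho_t)$ for $j=1,\dots,r+m$. As soon as a test returns a vector $d$, make the correction

$$x\leftarrow x-\frac{3\|d\|^2}{8\|L_j^*d\|^2}L_j^*d$$

and go back to Step 2. If all tests accept, put $u_t=x$.

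**Step 4:** Put

$$q_{t+1}=\beta_t\phi(w_t)+(1-\beta_t)u_t,$$

increase $t$ by one, and go to Step 1.

**Lemma 3.1.** *Let $A$ be maximal monotone with a reference ball $(z_0,\alpha,M)$. For every $v$, every $\rho>0$ and every forward oracle, $\operatorname{Test}(A,v,\rho)$ has the following properties.*

*(i) If it returns $d$, then $\|d\|\ge2\rho$ and $\langle d,v-z\rangle\ge\frac38\|d\|^2$ for all $z\in A^{-1}(0)$.*

*(ii) If it accepts, then $\|v-J_Av\|\le5\rho$.*

*(iii) It stops after at most $6S^2$ queries, where*

$$S=\Big(2+\frac M\rho\Big)\Big(1+\frac{\|v-z_0\|+2\rho}{\alpha}\Big).$$

*(iv) If $A$ is single-valued, everywhere defined and $K$-Lipschitz, then (iii) also holds with $S=2+4K$.*

**Proof.** Consider the first $k$ steps of a run and put $d=v-y_{k+1}$. Each step has length at most $h$, and $\|y_i-v\|<2\rho$ for $i\le k$. We expand $\|y_{i+1}-z\|^2$, sum over $i$, and use $kh^2\le\rho^2$. For every $z$, this gives

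$$\begin{aligned}\sum_{i=1}^k\lambda_i\langle a_i,y_i-z\rangle&\le\tfrac12\|v-z\|^2-\tfrac12\|y_{k+1}-z\|^2+\tfrac12\rho^2\\&=\langle d,v-z\rangle-\tfrac12\|d\|^2+\tfrac12\rho^2.\end{aligned}\tag{3.1}$$

Monotonicity (when $\chi_i=1$) and Definition 2.2 (when $\chi_i=0$) give

$$\langle a_i,y_i-z\rangle\ge\chi_i\langle b,y_i-z\rangle\qquad(z\in\operatorname{dom}A,\ b\in Az).\tag{3.2}$$

(i) By (3.2) with $b=0$, the left side of (3.1) is nonnegative. The claim follows from $\rho^2\le\|d\|^2/4$.

(ii) Take $z=J_Av$ and $b=v-z\in Az$, and suppose that $\|b\|>5\rho$. Then

$$\langle b,y_i-z\rangle=\|b\|^2+\langle b,y_i-v\rangle\ge\|b\|^2-2\rho\|b\|>0.$$

At acceptance, $\tau_k\ge1$ and $\|d\|<2\rho$. Thus (3.1) and (3.2) yield

$$\|b\|^2-2\rho\|b\|\le2\rho\|b\|+\tfrac12\rho^2,$$

which is impossible for $\|b\|>5\rho$.

(iii) Suppose that a run completes its $n$ steps without a stop. Then $\tau_n<1$ and $d=v-y_{n+1}$ has norm less than $2\rho$. In particular $\lambda_i<1$ whenever $\chi_i=1$, so $\lambda_i\|a_i\|=h$ for every $i$.

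Put $\Lambda=\|v-z_0\|+2\rho+\alpha$. Apply (3.2) at $z=z_0+\alpha a_i/\|a_i\|$, with $b\in Az$ chosen so that $\|b\|\le M$. Since $\|y_i-z\|\le\Lambda$, we get

$$\alpha\|a_i\|\le\langle a_i,y_i-z_0\rangle+\chi_iM\Lambda.$$

Multiplying by $\lambda_i$, summing, and using (3.1) at $z_0$, we obtain

$$\alpha\rho\sqrt n=\alpha nh\le2\rho\|v-z_0\|+\tfrac12\rho^2+M\Lambda\le(2\rho+M)\Lambda.$$

Hence $\sqrt n\le S$. A stop therefore occurs in a run with $\sqrt n\le2S$. The run lengths grow by the factor $4$, so their sum is at most $\frac43\cdot4S^2\le6S^2$.

(iv) In a run without a stop, all answers are now values, and any two differ by at most $4K\rho$. The vector $d/\tau_n$ is a convex combination of them, so $\|a_i\|\le\|d\|/\tau_n+4K\rho$. Consequently

$$\rho\sqrt n=\sum_{i=1}^n\lambda_i\|a_i\|\le\|d\|+4K\rho\tau_n\le(2+4K)\rho,$$

and we finish as in (iii). □

**Lemma 3.2.** *Under Assumption 1, iteration $t$ of Algorithm 3.1 is well defined and makes a finite number $k_t$ of corrections. No correction increases $\|x-p\|$, and*

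$$\|u_t-p\|^2\le\|w_t-p\|^2-\frac{9\rho_t^2}{16\ell^2}k_t,\qquad\mathcal R(u_t)\le5\rho_t.\tag{3.3}$$

**Proof.** Every test stops, by Lemma 3.1(iii). If $\langle g,x-p\rangle\ge b>0$, then $g\ne0$ and

$$\Big\|x-\frac b{\|g\|^2}g-p\Big\|^2\le\|x-p\|^2-\frac{b^2}{\|g\|^2}.$$

Both corrections have this form. In Step 2, take $g=x-U_ix$ and $b=\frac{1-\varphi_i}2\|g\|^2$. The hypothesis holds by (2.2), and $b/\|g\|\ge\rho_t/\ell$. In Step 3, take $g=L_j^*d$ and $b=\frac38\|d\|^2$. The hypothesis holds by Lemma 3.1(i) with $z=L_jp$, and $b/\|g\|\ge3\rho_t/(4\ell)$.

Each correction thus lowers $\|x-p\|^2$ by at least $9\rho_t^2/(16\ell^2)$. This proves finiteness and the first inequality. The second follows from the exit condition of Step 2 and Lemma 3.1(ii). □

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Whatever admissible answers the oracles give, the sequences $\{q_t\}$ and $\{u_t\}$ of Algorithm 3.1 converge strongly to $p=P_\Gamma\phi(p)$. For $\phi\equiv0$, the limit is the minimum norm solution $P_\Gamma(0)$.*

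**Proof.** Put $\gamma_t=(1-\kappa)\beta_t$ and

$$E=\sup_t\frac{\mu_t}{\beta_t},\qquad R_0=\max\Big\{\|q_1-p\|,\frac{\|\phi(p)-p\|+E}{1-\kappa}\Big\},\qquad R=R_0+E.\tag{3.4}$$

Write $q_{t+1}-p=g_t+\beta_t(\phi(p)-p)$, where

$$g_t=\beta_t(\phi(w_t)-\phi(p))+(1-\beta_t)(u_t-p).$$

By (3.3), $\|g_t\|\le(1-\gamma_t)\|w_t-p\|$. Since $\|w_t-q_t\|\le E\beta_t$, it follows that

$$\|q_{t+1}-p\|\le(1-\gamma_t)\|q_t-p\|+\gamma_tR_0.$$

By induction, $\|q_t-p\|\le R_0$ for $t\geq1$. Using also $\|\phi(p)-p\|\le(1-\kappa)R$, we find

$$\|u_t-p\|\le\|w_t-p\|\le R,\qquad\|\phi(w_t)-p\|\le R.\tag{3.5}$$

Suppose that $u_{t_k}\rightharpoonup x^*$. Then $L_ju_{t_k}\rightharpoonup L_jx^*$ for every $j$, and $\mathcal R(u_{t_k})\to0$ by (3.3) and (M3). Lemma 2.1 and (L2) show that $x^*\in\Gamma$. Since $\|q_{t+1}-u_t\|\le2R\beta_t\to0$, every weak cluster point of the bounded sequence $\{q_t\}$ also lies in $\Gamma$. By (2.1),

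$$\limsup_{t\to\infty}\langle\phi(p)-p,q_{t+1}-p\rangle\le0.\tag{3.6}$$

Finally, $\|w_t-p\|^2\le\|q_t-p\|^2+2R\mu_t$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ therefore gives

$$\begin{aligned}\|q_{t+1}-p\|^2&\le\|g_t\|^2+2\beta_t\langle\phi(p)-p,q_{t+1}-p\rangle\\&\le(1-\gamma_t)\|q_t-p\|^2+\frac{2\gamma_t}{1-\kappa}\Big(R\frac{\mu_t}{\beta_t}+\langle\phi(p)-p,q_{t+1}-p\rangle\Big).\end{aligned}$$

By (M1), (M2), (3.6) and Lemma 2.3, $q_t\to p$. Hence $u_t\to p$ as well. □

We now count the queries. With $R$ as in (3.4) and any reference ball $(z_j,\alpha_j,M_j)$ for $A_j$, define

$$D:=\max\{\rho_1,\ell R\},\qquad c_j:=1+\frac{D+\|L_jp-z_j\|}{\alpha_j}.\tag{3.7}$$

If $\phi\equiv0$, $q_1=0$ and $\mu_t\equiv0$, then $R=\|P_\Gamma(0)\|$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $\beta_t\le1/t$ and $\rho_t=\rho_1/\sqrt t$. Let $0<\varepsilon\le5\rho_1$ and $T=\lceil25\rho_1^2/\varepsilon^2\rceil$. Then $\mathcal R(u_t)\le\varepsilon$ for all $t\ge T$. During the first $T$ iterations, each $U_i$, $B_j$ and $B_j^*$ is applied at most $500D^2/\varepsilon^2$ times, and the oracle of $A_j$ is queried at most*

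$$C\,\frac{c_j^2D^2(M_j+\varepsilon)^2}{\varepsilon^4}\tag{3.8}$$

*times, where $C$ is an absolute constant.*

**Proof.** The residual bound follows from (3.3). Call each entry into Step 2 a *pass*. A pass applies each $U_i$, $B_j$ and $B_j^*$ at most once and makes at most one test for each $A_j$. Iteration $t$ has $1+k_t$ passes.

Put $b_t=\|w_t-p\|^2$. By (3.5) and $E\le R$,

$$\|w_{t+1}-p\|\le\|u_t-p\|+R\beta_t+E\beta_{t+1}\le\|u_t-p\|+\frac{2R}t.$$

Both norms are at most $R$, so $b_{t+1}\le\|u_t-p\|^2+4R^2/t$. Then (3.3) gives

$$k_t\le\frac{16\ell^2}{9\rho_1^2}\big(t(b_t-b_{t+1})+4R^2\big).$$

We have $\sum_{t\le T}t(b_t-b_{t+1})\le\sum_{t\le T}b_t\le TR^2$ and $T\le50\rho_1^2/\varepsilon^2$. The number of passes is therefore at most

$$T+\frac{80\ell^2R^2}{9\rho_1^2}T\le\frac{10D^2T}{\rho_1^2}\le\frac{500D^2}{\varepsilon^2}.\tag{3.9}$$

Every test for $A_j$ is made at a point $v=L_jx$ with $\|x-p\|\le R$, so $\|v-z_j\|\le D+\|L_jp-z_j\|$. Also $\varepsilon/\sqrt{50}\le\rho_t\le D$ for $t\le T$. Thus $S\le6c_j(1+M_j/\rho_t)$ in Lemma 3.1(iii), and one test makes at most

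$$216\,c_j^2(1+M_j/\rho_t)^2\le10800\,c_j^2(1+M_j/\varepsilon)^2$$

queries. Multiplication by (3.9) proves (3.8). □

To show that (3.8) is sharp, let $\mathcal P(D,c,M)$ be the class of problems (1.1), in spaces of any dimension, that satisfy Assumption 1 and the following two conditions with $p=P_\Gamma(0)$:

- $\ell\|p\|\le D$;
- every $A_j$ has a reference ball $(z_j,\alpha_j,M)$ with $1+(D+\|L_jp-z_j\|)/\alpha_j\le c$.

**Theorem 3.3.** *Let $D>0$, $c\ge5$, $M\ge0$ and $0<\varepsilon\le D/8$. Consider a possibly randomized method that accesses the monotone operators through at most $N$ forward queries each. Suppose that, for every problem in $\mathcal P(D,c,M)$ and all forward oracles, its output $x$ satisfies $\mathcal R(x)\le\varepsilon$ with probability at least $2/3$. Then*

$$N\ge2^{-17}\,\frac{c^2D^2(M+\varepsilon)^2}{\varepsilon^4}.$$

*This remains true if $\ell\ge1$ is prescribed, $r=m=1$, $\Psi_1=0$, and $B_1$ and $U_1$ are known to the method. Algorithm 3.1 attains the bound up to an absolute constant.*

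**Proof.** The last claim is Theorem 3.2 with $\phi\equiv0$, $q_1=0$, $\mu_t\equiv0$, $\beta_t=1/(t+1)$ and $\rho_1=D$. We prove the lower bound in three parts.

*The instances.* Put

$$\eta=\frac5c,\qquad\theta=\frac{3\varepsilon}{\max\{M,3\varepsilon\}},\qquad n=\Big\lfloor\Big(\frac D{4\eta\theta\varepsilon}\Big)^2\Big\rfloor,\qquad\delta=\frac D{\sqrt n}.$$

Then $\eta,\theta\in(0,1]$, $n\ge4$ and $\delta\ge4\eta\theta\varepsilon$. Write the points of $\mathcal H_1=\mathcal H_2=\mathbb R^n\times\mathbb R\times\mathbb R$ as $(y,\zeta,\zeta')$, and let

$$\Psi_1=0,\qquad B_1(y,\zeta,\zeta')=(\ell y,\zeta,\zeta'),\qquad U_1(y,\zeta,\zeta')=(y,0,0).$$

The projection $U_1$ satisfies (L2) with $\varphi_1=-1$. For $\sigma\in\{-1,1\}^n$, define

$$\Omega_\sigma=\{(y,\zeta,\zeta'):\sigma_ky_k+\eta\zeta\ge\delta\ \text{ for }1\le k\le n\},$$

$$f(y,\zeta,\zeta')=\frac M2\max\{0,\zeta-\theta\zeta'\},\qquad\Delta_1=\partial f+N_{\Omega_\sigma}.$$

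The operator $\Delta_1$ is the subdifferential of the sum of $f$ and the indicator function of $\Omega_\sigma$. It is thus maximal monotone, with domain $\Omega_\sigma$. We have

$$\Gamma=\{(y,0,0):\ell\sigma_ky_k\ge\delta\text{ for all }k\},\qquad p=(\delta\sigma/\ell,0,0),\qquad\ell\|p\|=D.$$

The ball with centre $z_0=(\delta\sigma,D,0)$ and radius $\alpha=\eta D/2$ lies in $\Omega_\sigma$, and $f$ is $M$-Lipschitz. So $(z_0,\alpha,M)$ is a reference ball, and

$$1+\frac{D+\|B_1p-z_0\|}\alpha=1+\frac{4c}5\le c.$$

For $\Psi_1$, take the ball with centre $p$ and radius $D$. The problem therefore belongs to $\mathcal P(D,c,M)$.

We use the following oracle. Outside $\Omega_\sigma$, it returns the outward unit normal of the violated constraint of smallest index. In $\Omega_\sigma$, it returns $\frac M2(0,1,-\theta)$ if $\zeta>\theta\zeta'$, and $0$ otherwise.

*An accurate output determines most signs.* Let $Z$ be the number of indices $k\le n$ with $\sigma_kx_k\le0$. Suppose that $\mathcal R(x)\le\varepsilon$, and put $z=(y,\zeta,\zeta')=J_{\Delta_1}B_1x$. From $\|x-U_1x\|\le\varepsilon$ and $\|B_1x-z\|\le\varepsilon$ we get $|\zeta|,|\zeta'|\le2\varepsilon$.

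We claim that $\zeta\le2\theta\varepsilon$. This is clear if $\theta=1$. Otherwise $M\theta=3\varepsilon$. If $\zeta>\theta\zeta'$, then every element of $\Delta_1z$ has last coordinate $-3\varepsilon/2$, because $\Omega_\sigma$ does not constrain $\zeta'$. But $B_1x-z\in\Delta_1z$ has norm at most $\varepsilon$. Hence $\zeta\le\theta\zeta'\le2\theta\varepsilon$, as claimed.

Since $z\in\Omega_\sigma$, it follows that $\sigma_ky_k\ge\delta-2\eta\theta\varepsilon\ge\delta/2$ for every $k$. Each index counted by $Z$ thus contributes at least $\delta^2/4$ to $\|B_1x-z\|^2$. Therefore

$$\mathcal R(x)\le\varepsilon\quad\Longrightarrow\quad Z\le\frac{4n\varepsilon^2}{D^2}\le\frac n{16}.\tag{3.10}$$

*A query discloses few signs.* Draw $\sigma$ uniformly, independently of the random choices of the method. For a query $(y,\zeta,\zeta')$, call $k$ *safe* if $-|y_k|+\eta\zeta\ge\delta$. A safe constraint holds for both values of $\sigma_k$, and any other constraint fails for at least one value.

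Scan the unsafe indices in increasing order, disclosing their signs, until a violated constraint is found or the list ends. The answer of the oracle is determined by the query and the disclosed signs. Which sign is inspected next depends only on earlier disclosures and on the random choices of the method. Conditionally on these, the undisclosed signs remain independent and uniform.

Each newly disclosed sign therefore ends the scan with conditional probability at least $1/2$. So a query discloses at most two new signs in expectation. Each sign still undisclosed at the end satisfies $\sigma_kx_k\le0$ with conditional probability at least $1/2$. Together with (3.10) and the assumed success probability, this gives

$$\frac{n-2N}2\le\mathbb EZ\le\frac23\cdot\frac n{16}+\frac n3=\frac{3n}8.$$

Thus $N\ge n/8$. Since $n\ge\frac12(D/(4\eta\theta\varepsilon))^2$ and $1/\theta\ge(M+\varepsilon)/(4\varepsilon)$, we conclude that

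$$N\ge\frac{c^2D^2(M+\varepsilon)^2}{102400\,\varepsilon^4},$$

which implies the assertion. □

The next theorem shows, operator by operator, that the interior condition is needed even for convergence without a rate. In a *deterministic* method, each query and each iterate is a function of the finitely many answers already received. The method below may know $A$ completely, but not $b$.

**Theorem 3.4.** *Let $\dim\mathcal H\ge2$. Let $A$ be a maximal monotone operator on $\mathcal H$ that admits a forward oracle and has a nonempty bounded zero set. Put $A_b=A(\cdot-b)$. The following are equivalent.*

*(i) $\operatorname{int}\operatorname{dom}A\ne\emptyset$.*

*(ii) Some deterministic method converges strongly to a zero of $A_b$, for every $b\in\mathcal H$ and every forward oracle for $A_b$.*

*(iii) Statement (ii) holds with weak convergence in place of strong convergence.*

**Proof.** Theorem 3.1 with $r=m=1$, $\Psi_1=A_b$, $\Delta_1=0$ and $B_1=U_1=I$ shows that (i) implies (ii). Clearly (ii) implies (iii).

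Suppose that (i) fails, and let $\Omega$ be the closed convex hull of $\operatorname{dom}A$. No normal exists at an interior point of $\Omega$. As $A$ has a forward oracle, we get $\operatorname{int}\Omega\subset\operatorname{dom}A$, and so $\operatorname{int}\Omega=\emptyset$.

There is a vector $e$ with $\|e\|>\operatorname{diam}A^{-1}(0)$ such that the closed convex set $W=\Omega+[0,e]$ has empty interior. If $\Omega$ is a singleton, any $e\neq0$ will do, since $\dim\mathcal H\ge2$. Otherwise, take distinct $x_0,x_1\in\Omega$ and $e=\gamma(x_1-x_0)$ with $\gamma>0$ large. By convexity, $W\subset(1+\gamma)\Omega-\gamma x_0$, and this set has empty interior.

Given a deterministic method, we construct answers together with nested closed balls $G_0\supset G_1\supset\cdots$ of positive radii. Let $G_0$ be the unit ball, and give a repeated query its earlier answer. At the $k$th new query $y_k$, choose $b_k\in\operatorname{int}G_{k-1}$ with $y_k-b_k\notin W$. Strict separation provides a unit vector $a_k$ and a closed ball $G_k\subset G_{k-1}$, centred at $b_k$ and of radius at most $2^{-k}$, such that

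$$\langle a_k,y_k-z\rangle>0\qquad(z\in W+G_k).$$

Declare $y_k$ to be outside the domain, and return $a_k$.

By completeness, some $b$ belongs to all the $G_k$. The domains of $A_b$ and $A_{b+e}$ both lie in $W+b$, so all the answers are admissible for both operators. At points never queried, complete the answers using translates of the given oracle. The method then generates the same sequence for $A_b$ and $A_{b+e}$. Their zero sets are disjoint by the choice of $e$, so (iii) fails. □

For the operators considered in [1], the same algorithm is faster without any change of parameters.

**Corollary 3.1.** *Let (L1), (L2), (L4) and Assumption 2 hold. Suppose that all $\Psi_i$ and $\Delta_j$ are single-valued, everywhere defined, monotone and $K$-Lipschitz; this includes the inverse strongly monotone case. Then Algorithm 3.1, which does not use $K$, converges strongly to $p=P_\Gamma\phi(p)$. With the parameters of Theorem 3.2, it finds $u_T$ with $\mathcal R(u_T)\le\varepsilon$ after at most $3000(2+4K)^2D^2/\varepsilon^2$ evaluations of each monotone operator.*

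**Proof.** Continuous, everywhere defined monotone operators are maximal monotone [2], so Theorem 3.1 applies. The count follows from (3.9) and Lemma 3.1(iv). □

**Remark 3.1.** Both inertial rules of [1] imply the condition in Step 1, with $\mu_t$ equal to the tolerance $\epsilon_t$ used there. Two points in the statements of [1] need adjustment for a comparison. First, the conditions $\beta_t\in[a,b]\subset(0,1)$ and $\lim_t(1-\beta_t)\beta_t>0$ conflict with $\beta_t\to0$ and must be deleted. Second, the limit need not be $P_\Gamma(0)$ for a general contraction. Indeed, let all monotone operators vanish, and take $U_i=I$, $\phi\equiv u\ne0$ and all starting points equal to $u$. Then $q_t\equiv u$, whereas $P_\Gamma(0)=0$.

## 4. Examples

We give three analytic examples that lie outside the hypotheses of [1].

**Example 4.1.** Let $Q$ be the rotation of $\mathbb R^2$ through a right angle. Take $\Psi_1=Q$, $\Psi_2=-Q$, $\Delta_1=0$, $B_1=U_1=U_2=I$ and $\phi\equiv u\neq0$. All operators are monotone and Lipschitz, and $\Gamma=\{0\}$. Since $\Psi_1+\Psi_2=0$, the iterations of [1] started at $u$ stay at $u$, whatever the step sizes. Algorithm 3.1 converges to $0$. A change of algorithm is thus unavoidable once inverse strong monotonicity is dropped.

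**Example 4.2.** On $\ell_2$, let $A=\partial f$, where

$$f(y)=\|y\|+\sum_{k\ge1}y_k^{2k}.$$

This function is finite, convex and lower semicontinuous, hence continuous. So $A$ is maximal monotone and everywhere defined. It is set-valued at $0$. It is also unbounded on the unit ball, because every subgradient at the $k$th unit vector has $k$th coordinate $2k+1$.

For $\|y\|\le\frac12$, however, $|2ky_k^{2k-1}|\le2|y_k|$, so $(0,\frac12,2)$ is a reference ball. When $A$ occurs in a problem satisfying Assumption 1, Theorem 3.2 bounds the number of its evaluations by $O(\varepsilon^{-4})$. This holds even if the solutions lie far from that ball.

**Example 4.3.** Let $F$ be maximal monotone and everywhere defined. Let $\Omega=\{y:f(y)\le0\}$, where $f$ is continuous and convex with $\inf f<0$. By the sum theorem [2], $F+N_\Omega$ is maximal monotone. Its domain $\Omega$ has nonempty interior, and its zeros solve the variational inequality for $F$ on $\Omega$. A forward oracle returns an element of $Fy$ if $f(y)\le0$, and a normalized subgradient of $f$ otherwise.

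Theorems 3.1 and 3.2 therefore cover consistent split variational inequalities [8] with such data, without projections onto the constraint sets. For split feasibility one has $F=0$ and may take $M_j=0$, so (3.8) becomes $Cc_j^2D^2/\varepsilon^2$.

## 5. Conclusion

Resolvent-free strong convergence for the consistent problem (1.1) extends from inverse strongly monotone operators to all maximal monotone operators whose domains have nonempty interior. The method needs neither the norms of the $B_j$ nor any constant of the monotone operators; as in [1], it does use the demimetric constants. Its query count is optimal among dimension-free bounds in the range of Theorem 3.3, and the interior condition is necessary in the sense of Theorem 3.4. The quantitative results concern the residual, and we claim no rate for $\|q_t-p\|$.
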